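# Tight Certified Radii for Sparsified Federated Learning under Model Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified radius bounds how far a model poisoning attack can move the output of federated learning. For protocols that update $k$ coordinates per round, the analysis of SparseFed by Panda et al. (2022) gives a radius that grows like $e^{2kc\Lambda}$, where $c$ is a Lipschitz constant and $\Lambda$ is the cumulative learning rate. We improve this result in three ways. Under the assumption that they make for SparseFed, we reduce the growth to its square root, $e^{kc\Lambda}$. For convex losses we replace the exponential by a polynomial that does not depend on the dimension. Both radii are optimal for sparse protocols up to absolute constants. We also give a certificate for SparseFed that needs no sparsity assumption and that the server can compute from its own run, and we show that its growth rate is optimal.

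## 1 INTRODUCTION

In federated learning a server trains a model from updates sent by devices that it does not control. A few compromised devices can change the model's behavior by corrupting their updates (Bhagoji et al., 2019; Bagdasaryan et al., 2020). Clipping limits the damage in any one round. However, honest devices then compute their next updates at the corrupted model, so the damage propagates.

Panda et al. (2022) proposed to control this propagation by updating only $k$ of the $d$ coordinates in each round. Their main theorem concerns an attack of size $\rho$ per round on a protocol with sparsification error $\gamma$. It states that the poisoned and benign models end at $\ell_1$ distance at most

$$\Lambda(1+wc)^{\Lambda}(\rho+2\gamma),\qquad w=\min(d,2k). \tag{1}$$

For learning rates below 1 this formula needs a correction, after which it grows like $e^{wc\Lambda}$ (Section 2.1). The theorem comes with no lower bound, and it is exponential even for softmax regression. Its proof also needs the sparsification error to be small on both the benign and the poisoned run, although the server sees only one of them.

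**Contributions.** We prove stronger certificates and give attacks that match them.

- *We halve the exponent.* Theorem 1 replaces $2k$ by $k$ whenever the honest update is nearly sparse at every model. This follows from the assumption under which Panda et al. apply their theorem to SparseFed. The new radius is optimal within a factor of 6 for every learning rate schedule.
- *We remove the exponential for convex losses.* Theorem 2 gives a radius of at most $(\rho+2\gamma)\Lambda(1+2k\sqrt{c\Lambda})$. Its full form has four regimes, and each is optimal up to a constant. For weakly convex losses only the negative curvature enters the exponent.
- *We remove the sparsity assumption.* Theorem 3 certifies SparseFed from the residuals of a single run. At learning rate $\lambda$ it grows by a factor of about $1+\sqrt{3kc\lambda}$ per round, and an attack attains this rate.

The idea behind the first result is geometric. Two $k$-sparse vectors can differ in $2k$ coordinates, but a continuous path of nearly $k$-sparse vectors moves only about $k$ large coordinates at a time. We therefore compare the two runs along the segment that joins their models.

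## 2 CERTIFYING SPARSE PROTOCOLS

We first recall the framework of Panda et al. and then state our three certificates. All proofs are in Appendix A.

### 2.1 The certified radius framework

**Notation:** Let $1\le k\le d$. The operator $\mathrm{top}_k$ keeps the $k$ entries of largest magnitude and breaks ties toward the smaller index. We write

$$\|u\|_{(k)}=\|\mathrm{top}_k(u)\|_1,\qquad \sigma_k(u)=\|u-\mathrm{top}_k(u)\|_1 .$$

The first is a norm, and the second is the $\ell_1$ distance to the $k$-sparse vectors. For a set $I$ of coordinates, $u_I$ is $u$ with the other entries set to zero, and $\mathbf 1_I$ is the indicator vector. The unit vectors are $e_i$.

A protocol consists of gradient oracles $G_t:\mathbb R^d\to\mathbb R^d$, an update algorithm $\mathcal A$ that may keep state, and learning rates $\lambda_t>0$, for $t=1,\dots,T$. The oracle $G_t$ includes the data of round $t$. All randomness is fixed and shared between the runs being compared. The benign run is

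$$u_t=G_t(\theta_{t-1}),\qquad a_t=\mathcal A(u_t),\qquad \theta_t=\theta_{t-1}-\lambda_ta_t .$$

We put $\Lambda_t=\sum_{j\le t}\lambda_j$ and $\Lambda=\Lambda_T$.

**Definition 1 (Poisoning attack and certified radius).** A poisoned run starts from $\theta_0^*=\theta_0$ and follows the same rule with $u_t^*=G_t(\theta^*_{t-1})+\epsilon_t$, where $\|\epsilon_t\|_1\le\rho$. A number $R$ is a certified radius if $\|\theta_T^*-\theta_T\|_1\le R$ for every poisoned run.

**Definition 2 (Coordinate Lipschitz).** For $c>0$, a protocol is $c$-coordinatewise Lipschitz if $\|G_t(\theta)-G_t(\theta')\|_\infty\le c\|\theta-\theta'\|_1$ for all $t,\theta,\theta'$.

**Definition 3 (Sparsity).** A protocol is $(k,\gamma)$-sparse if, in each round of the benign run and of every poisoned run, the output of $\mathcal A$ is $k$-sparse and lies within $\ell_1$ distance $\gamma$ of its input.

Our upper bounds use Definition 3 only on the two runs being compared, as does the proof of (1). Throughout, we write

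$$\beta=\rho+2\gamma,\qquad w=\min(d,2k),\qquad S_m=\frac{\prod_{t=1}^T(1+mc\lambda_t)-1}{mc}.$$

Thus $S_m=s_T$ for the recursion $s_t=(1+mc\lambda_t)s_{t-1}+\lambda_t$ with $s_0=0$. It is at most $(e^{mc\Lambda}-1)/(mc)$ and tends to this value as the steps shrink with $\Lambda$ fixed.

**The baseline.** The one-round inequality of Panda et al. gives the certified radius $\beta S_w$. To reach (1) they use $1+x\lambda\le(1+x)^\lambda$, which holds for $\lambda\ge1$ and is reversed for $\lambda<1$. Section 3.1 shows that (1) can fail for small learning rates. We therefore compare our results with $\beta S_w$, which we credit to them.

### 2.2 Security analysis of sparse protocols

**Definition 4 (Oracle tail).** The tail of a protocol is $\Gamma=\sup_{t,\theta}\sigma_k(G_t(\theta))\in[0,\infty]$.

**Theorem 1.** *Every $c$-coordinatewise Lipschitz, $(k,\gamma)$-sparse protocol has the certified radius*

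$$R=\min\Big\{\beta S_w,\ \big(\sqrt\beta+2\sqrt\Gamma\big)^2S_k\Big\}.$$

*In particular, if $\Gamma\le\gamma$ then $6\beta S_k$ is a certified radius.*

The exponential rate is $kc$ as soon as $\Gamma$ is finite, and the size of $\Gamma$ affects only the prefactor. If $\Gamma\le\gamma$ and all $\lambda_t\ge1$, the radius is at most $6\Lambda(1+kc)^\Lambda\beta$, which can be compared directly with (1).

**When the tail is small.** Suppose that the oracle is the same in every round and that Definition 3 holds from every initial model. The first round then gives $\sigma_k(G(\theta_0))\le\gamma$ for all $\theta_0$. In this case $\Gamma\le\gamma$ is automatic.

The tail is also small for SparseFed. Like Panda et al., we analyze it without momentum. It averages device updates clipped to $\ell_2$ norm $L$, and then applies the following rule with $\eta=1$:

$$p_t=u_t+\eta W_{t-1},\qquad a_t=\mathrm{top}_k(p_t),\qquad W_t=p_t-a_t,\qquad W_0=0. \tag{2}$$

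The choice $\eta=0$ gives plain $\mathrm{top}_k$. To verify sparsity, Panda et al. assume a *loss rate* $\omega<1$. This means that $\sigma_k(u+W)\le\omega\|u+W\|_1$ for every benign or poisoned aggregate $u$, computed at any model, and every memory $W$ that the protocol can hold, including the initial one.

**Corollary 1.** *Suppose that SparseFed is $c$-coordinatewise Lipschitz and has loss rate $\omega$. Against attacks that are subject to its clipping, it has the certified radius $4(\rho+2\gamma)S_k$, where*

$$\gamma=\frac{2\omega L}{1-\omega}\min\Big\{\sqrt d,\ \frac{\sqrt k}{1-\omega}\Big\}.$$

Under the same assumptions the baseline is $(\rho+2\gamma)S_w$ with $\gamma=2\omega L\sqrt d/(1-\omega)$. The corollary halves the exponent when $d\ge 2k$, and it removes the explicit dependence on $d$.

### 2.3 Convex and weakly convex losses

The next result needs no bound on $\Gamma$. Define

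$$\Phi=\min\big\{kc\Lambda,\ k\sqrt{c\Lambda},\ \sqrt{dc\Lambda},\ \sqrt d\big\}.$$

**Theorem 2.** *Consider a $c$-coordinatewise Lipschitz, $(k,\gamma)$-sparse protocol with $G_t=\nabla F_t$.*

*(a) If every $F_t$ is convex and every $\lambda_t\le1/(wc)$, then a certified radius is*

$$R=\beta\Lambda\Big(1+\min\big\{2wc\Lambda,\ w\sqrt{c\Lambda},\ \sqrt{dc\Lambda},\ \sqrt d\big\}\Big)\le\beta\Lambda(1+4\Phi).$$

*(b) Let $\mu\ge0$ and $M=wc+\mu$. If every $F_t+\frac\mu2\|\cdot\|_2^2$ is convex and every $\lambda_t\le1/(2M)$, then a certified radius is*

$$R=\beta\Lambda\Big(1+\sqrt w\big(\sqrt{M\Lambda}+\mu\Lambda\big)e^{\mu\Lambda}\Big).$$

The standard stability argument for convex losses (Hardt et al., 2016) gives the radius $\sqrt d\,\beta\Lambda$ and requires $\lambda_t\le2/(dc)$. Part (a) removes the dimension from both the radius and the learning rate.

**Example 1 (Softmax regression).** For a single softmax layer with features in $[0,1]$, the cross-entropy loss is convex and its unclipped gradient has $c=1/4$ (Panda et al., 2022, Example 1). For small steps and $d\ge2k$, the baseline is about $(2\beta/k)(e^{k\Lambda/2}-1)$. Theorem 2 gives $\beta\Lambda(1+k\sqrt\Lambda)$ whenever $\lambda_t\le2/k$.

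### 2.4 Certifying SparseFed from a single run

A server cannot check Definition 3, since it concerns runs that did not take place. It can measure its own residuals $W_t$, and these suffice.

**Theorem 3.** *Consider a $c$-coordinatewise Lipschitz protocol that uses (2) with $\eta\in\{0,1\}$. Take the benign run and any poisoned run. Let $\gamma_t=\|W_t\|_{(k)}$ be measured on one of the two, the same one for all $t$. Starting from $E_0=r_0=0$, define*

$$E_t=\eta(E_{t-1}+2\gamma_{t-1})+kc\,r_{t-1}+\rho,\qquad r_t=r_{t-1}+\lambda_t(3E_t+2\gamma_t). \tag{3}$$

*Then $\|\theta_T^*-\theta_T\|_1\le r_T$. This remains true if the attack satisfies only $\|\epsilon_t\|_{(k)}\le\rho$.*

*Let $\bar\gamma=\max_t\gamma_t$. For $\eta=0$ we have $r_T\le(3\rho+2\bar\gamma)S_{3k}$. For $\eta=1$ and constant learning rate $\lambda$ we have $r_T\le3(\rho+2\bar\gamma)\Lambda U_T$, where*

$$U_t=\frac{\kappa^t-\kappa^{-t}}{\kappa-\kappa^{-1}},\qquad \kappa>1,\qquad \kappa+\kappa^{-1}=2+3kc\lambda .$$

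Here $\kappa^{T-1}\le U_T\le T\kappa^{T-1}$ and $\kappa=1+\sqrt{3kc\lambda}+O(kc\lambda)$.

The weaker condition on the attack fits $\ell_2$ clipping. If at most a fraction $\pi$ of the devices in each round is compromised, then $\|\epsilon_t\|_2\le2\pi L$, and Theorem 3 applies with $\rho=2\pi L\sqrt k$. Converting to an $\ell_1$ budget would cost $\sqrt d$ in place of $\sqrt k$.

## 3 EVALUATION AGAINST WORST-CASE ATTACKS

We evaluate each certificate by constructing a protocol and an attack that nearly attain it. Table 1 collects the results.

| Setting | Certified radius | Attained by an attack |
|---|---|---|
| Sparse, $d\ge2k$ (baseline) | $\beta S_{2k}$ | $2(\gamma-\rho)S_{2k}$ |
| Sparse, $\Gamma\le\gamma$ | $6\beta S_k$ | $\beta S_k$ |
| Sparse, convex losses | $\beta\Lambda(1+4\Phi)$ | $\frac{1}{24}\beta\Lambda(1+\Phi/24)$ |
| Plain $\mathrm{top}_k$, one run with $\bar\gamma=0$ | $3\rho S_{3k}$ | $2\rho S_{3k}$ |
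| SparseFed, one run with $\bar\gamma=0$ | $3\rho\lambda T\,U_T$ | $2\rho\lambda\,U_T$ |

*Table 1: Upper and lower bounds on the distance between the poisoned and benign models.*

Theorems 4 and 5 assume $\gamma\ge\rho$. This loses little when $k\ll d$. An attacker can increase the magnitude of every coordinate by $\rho/d$, so Definition 3 already forces $\gamma\ge(1-k/d)\rho$.

### 3.1 The exponent $k$ is optimal

**Theorem 4.** *Let $\gamma\ge\rho>0$ and fix any learning rates.*

*(a) There is a $c$-coordinatewise Lipschitz, $(k,\gamma)$-sparse protocol with $\Gamma=0$ on which an attack reaches distance at least $\beta S_k$. Its oracle is the gradient of a fixed quadratic whose Hessian has least eigenvalue $-kc$.*

*(b) If $d\ge2k$, there is a $c$-coordinatewise Lipschitz, $(k,\gamma)$-sparse protocol on which an attack reaches distance at least $2(\gamma-\rho)S_{2k}$.*

By part (a), Theorem 1 is exact when $\Gamma=0$ and optimal within a factor of 6 when $\Gamma\le\gamma$. By part (b), the dependence on $\Gamma$ cannot be dropped.

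For $0<\mu\le kc$ we may apply part (a) with $\mu/k$ in place of $c$. As the steps shrink, the lower bound tends to $\beta(e^{\mu\Lambda}-1)/\mu$. So the exponent in Theorem 2(b) is also optimal in this range.

Part (a) also gives a counterexample to (1). With $kc=10$, $\lambda_t=0.1$ and $T=10$, formula (1) is at most $21\beta$, while the attack reaches $102.3\beta$.

### 3.2 The convex radius is optimal in all four regimes

**Theorem 5.** *Let $\gamma\ge\rho>0$, $2\le k<d$ and $T\ge2$, and fix a constant learning rate $\lambda\le1/(wc)$. There are convex losses $F_t$ for which plain $\mathrm{top}_k$ is $c$-coordinatewise Lipschitz and $(k,\gamma)$-sparse, and an attack reaches distance at least $\frac1{24}\beta\Lambda(1+\Phi/24)$.*

### 3.3 The single-run certificate has the optimal growth rate

**Theorem 6.** *Let $\rho>0$, $d\ge2kT$ and $\eta\in\{0,1\}$. There are $c$-coordinatewise Lipschitz oracles for which the benign run of (2) has $W_t=0$ in every round, and an attack reaches the following distance:*

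- *$2\rho S_{3k}$, if $\eta=0$;*
- *$2\rho\lambda U_T$, if $\eta=1$ and the learning rate is a constant $\lambda$.*

With $\Lambda$ fixed and $T\to\infty$, the second distance is $\exp\big((1+o(1))\sqrt{3kc\Lambda T}\big)$. Under error feedback, therefore, sparsity of the benign run alone gives no radius that depends only on $k$, $c$, $\Lambda$, $\rho$ and $\gamma$.

## 4 Related Work

**Sparsification as a defense:** The closest work is Panda et al. (2022), from which we take the framework, the baseline and the loss rate assumption. We know of no later improvement of their radius. Xu et al. (2025) sparsify device updates before aggregation. They bound the aggregation error and the stationarity of the output, which does not bound the distance to the benign model.

**Certified defenses:** Xie et al. (2021) certify predictions by clipping and smoothing the model, and Cao et al. (2021) use ensembles. Sosnin et al. (2024, 2026) certify a given training instance against data poisoning by bound propagation or mixed-integer programming. These methods do not determine the worst-case radius of a sparse protocol.

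**Stability and error feedback:** Hardt et al. (2016) compare two runs of SGD using co-coercivity of convex gradients. Boudou et al. (2026) prove tight stability bounds for robust aggregation when one honest example changes. Theorem 2 follows this tradition, and Lemma 2 is the textbook co-coercivity argument (Nesterov, 2018, Theorem 2.1.5) restricted to a set of coordinates. Our additional step is to keep the energy that convexity dissipates and use it to bound the $\ell_1$ movement. The proof of Lemma 1 borrows the classical idea of replacing hard thresholding by continuous shrinkage (Donoho and Johnstone, 1994). The analyses of error feedback by Stich et al. (2018), Karimireddy et al. (2019) and Berg Thomsen et al. (2025) concern convergence, whereas Theorems 3 and 6 concern the separation of two runs.

## 5 Discussion

The certified radius of a sparse protocol depends on where sparsity is known to hold. The optimal growth per round is $1+kc\lambda$ when it holds at every model, and $1+2kc\lambda$ when it holds only along the runs. When it is known on one run, the growth is $1+3kc\lambda$ for plain $\mathrm{top}_k$ and about $1+\sqrt{3kc\lambda}$ with error feedback. For sparse protocols with convex losses the growth is polynomial. It remains open whether the convex radius can be reduced further when the loss is the same in every round.

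# Supplemental Material

- Appendices A.1–A.3 prove the certificates of Section 2.
- Appendices A.4–A.6 prove the lower bounds of Section 3.
- Appendix B describes the limitations of the results.

## A Proofs

For a benign run and a poisoned run, write

$$x_t=\theta_t^*-\theta_t,\qquad \Delta_t=\|x_t\|_1,\qquad g_t=G_t(\theta^*_{t-1})-G_t(\theta_{t-1}),\qquad h_t=\|g_t\|_\infty\le c\Delta_{t-1}.$$

Then $x_t=x_{t-1}-\lambda_t(a_t^*-a_t)$.

If the protocol is $(k,\gamma)$-sparse, then $a_t^*-a_t=g_t+\xi_t$ with $\|\xi_t\|_1\le\beta$. Let $I_t$ be a set of $w$ coordinates that contains the supports of $a_t$ and $a_t^*$. Outside $I_t$ we have $g_t=-\xi_t$. Hence

$$\|a_t^*-a_t\|_1\le wh_t+\beta,\qquad \|g_t\|_1\le wh_t+\beta. \tag{4}$$

### A.1 Propagation along a nearly sparse path

**Lemma 1.** *Let $v:[0,1]\to\mathbb R^d$ satisfy $\|v(s)-v(s')\|_\infty\le h|s-s'|$ and $\sigma_k(v(s))\le\Gamma<\infty$ for all $s,s'$. Then any $k$-sparse vectors $a,a'$ satisfy*

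$$\|a'-a\|_1\le kh+2\sqrt{kh\Gamma}+\|a-v(0)\|_1+\|a'-v(1)\|_1 .$$

*Proof.* Fix $\tau>0$ and let $\psi(z)=\int_0^z\min(1,|y|/\tau)\,dy$, applied to vectors entrywise. This function is continuously differentiable, with $|\psi(z)|\le|z|$ and $|\psi(z)-z|\le\tau/2$.

Bound $\psi'(z)$ by 1 on the $k$ largest entries of $v(s)$ and by $|z|/\tau$ on the others. This gives $\sum_i\psi'(v(s)[i])\le k+\Gamma/\tau$. Each coordinate of $v$ is absolutely continuous, with derivative at most $h$ in magnitude almost everywhere. Therefore

$$\|\psi(v(1))-\psi(v(0))\|_1\le h\int_0^1\sum_i\psi'(v(s)[i])\,ds\le kh+\frac{h\Gamma}\tau .$$

On the support of $a$ we have $|a[i]-\psi(v(0)[i])|\le|a[i]-v(0)[i]|+\tau/2$. Off the support the same holds without the term $\tau/2$, because $|\psi(z)|\le|z|$. So

$$\|a-\psi(v(0))\|_1\le\|a-v(0)\|_1+k\tau/2,$$

and likewise for $a'$ and $v(1)$. Add the three bounds and use $\inf_{\tau>0}(h\Gamma/\tau+k\tau)=2\sqrt{kh\Gamma}$. ∎

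*Proof of Theorem 1.* By (4), $\Delta_t\le(1+wc\lambda_t)\Delta_{t-1}+\lambda_t\beta$. This is the recursion of Panda et al., and it gives $\Delta_T\le\beta S_w$.

Now let $\Gamma<\infty$. Apply Lemma 1 to $v(s)=G_t(\theta_{t-1}+sx_{t-1})$, with $h=c\Delta_{t-1}$, $a=a_t$ and $a'=a_t^*$. The two endpoint errors are at most $\gamma$ and $\gamma+\rho$, so

$$\Delta_t\le\Delta_{t-1}+\lambda_t\Big(kc\Delta_{t-1}+2\sqrt{kc\Delta_{t-1}\Gamma}+\beta\Big).$$

Put $z_t=kc\Delta_t+\beta$ and $q_t=\sqrt{1+kc\lambda_t}$. Since $q_t^2-1\le2q_t(q_t-1)$,

$$z_t\le q_t^2z_{t-1}+2(q_t^2-1)\sqrt{\Gamma z_{t-1}}\le\Big(q_t\sqrt{z_{t-1}}+2(q_t-1)\sqrt\Gamma\Big)^2 .$$

Taking square roots gives $\sqrt{z_t}+2\sqrt\Gamma\le q_t\big(\sqrt{z_{t-1}}+2\sqrt\Gamma\big)$.

Let $Q=\prod_tq_t$ and $C=\sqrt\beta+2\sqrt\Gamma$. As $z_0=\beta$, iteration yields $\sqrt{z_T}\le\sqrt\beta+(Q-1)C$. Using $\sqrt\beta\le C$, we obtain

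$$kc\Delta_T=z_T-\beta\le(Q-1)C\big(2\sqrt\beta+(Q-1)C\big)\le(Q^2-1)C^2 .$$

Thus $\Delta_T\le C^2S_k$. If $\Gamma\le\gamma$, then $\Gamma\le\beta/2$ and $C^2\le(1+\sqrt2)^2\beta\le6\beta$. ∎

The proof uses the tail only on the segments that join $\theta_{t-1}$ to $\theta^*_{t-1}$.

*Proof of Corollary 1.* Every aggregate $u$ has $\|u\|_2\le L$. The loss rate assumption with $W=0$ gives $(1-\omega)\|u\|_1\le\|u\|_{(k)}\le\sqrt kL$. Hence

$$\|u\|_1\le L_1:=L\min\{\sqrt d,\ \sqrt k/(1-\omega)\},\qquad \Gamma\le\omega L_1 .$$

We bound the memory as Panda et al. do. From $\|W_t\|_1\le\omega(L_1+\|W_{t-1}\|_1)$, induction gives $\|W_t\|_1\le\omega L_1/(1-\omega)=\gamma/2$ on both runs. Since $a_t-u_t=W_{t-1}-W_t$, both runs are $(k,\gamma)$-sparse. Finally $4\Gamma\le2\gamma\le\beta$, so $C^2\le4\beta$ in Theorem 1. ∎

### A.2 Propagation under convexity

**Lemma 2.** *Suppose that $\nabla F$ is $c$-coordinatewise Lipschitz and that $\tilde F=F+\frac\mu2\|\cdot\|_2^2$ is convex, where $\mu\ge0$. Let $\tilde g=\nabla\tilde F(\theta^*)-\nabla\tilde F(\theta)$. Then every nonempty set $I$ of coordinates satisfies*

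$$\langle\tilde g,\theta^*-\theta\rangle\ge\frac{\|\tilde g_I\|_2^2}{|I|c+\mu}.$$

*Proof.* The convex function $\phi(z)=\tilde F(z)-\langle\nabla\tilde F(\theta),z\rangle$ is minimized at $\theta$, and $\nabla\phi(\theta^*)=\tilde g$. For $v$ supported on $I$, the Lipschitz condition and $\|v\|_1^2\le|I|\|v\|_2^2$ give

$$\phi(\theta)\le\phi(\theta^*+v)\le\phi(\theta^*)+\langle\tilde g,v\rangle+\tfrac12(|I|c+\mu)\|v\|_2^2 .$$

Minimizing over $v$ gives

$$\tilde F(\theta^*)-\tilde F(\theta)-\langle\nabla\tilde F(\theta),\theta^*-\theta\rangle\ge\frac{\|\tilde g_I\|_2^2}{2(|I|c+\mu)}.$$

Add the same inequality with $\theta$ and $\theta^*$ exchanged. ∎

*Proof of Theorem 2.* Let $B=\beta\Lambda$. Within round $t$ we drop the subscript $t$ and write $x=x_{t-1}$. Split $\xi=\xi'+\xi''$ into its parts on and off $I$. Then $g_I=g+\xi''$ and $x_t=x-\lambda g_I-\lambda\xi'$. In particular,

$$\|x-\lambda g_I\|_2^2\le\|x\|_2^2+2\lambda\|\xi''\|_1\|x\|_2-2\lambda\langle g,x\rangle+\lambda^2\|g_I\|_2^2 . \tag{5}$$

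**Part (a).** Define

$$H=\sum_t\lambda_th_t,\qquad D_t=\frac1c\sum_{j\le t}\lambda_jh_j^2 .$$

By (4) and the Cauchy–Schwarz inequality,

$$\Delta_T\le B+wH,\qquad H^2\le c\Lambda D_T. \tag{6}$$

Lemma 2, with $\mu=0$ and a single largest coordinate of $g$, gives $\langle g,x\rangle\ge h^2/c$. We use this in two energy estimates.

*First estimate.* Since $\lambda\|g_I\|_2^2\le\lambda wh^2\le h^2/c$, inequality (5) gives

$$\|x-\lambda g_I\|_2^2+D_t\le(\|x\|_2+\lambda\|\xi''\|_1)^2+D_{t-1}.$$

Let $N_t=(\|x_t\|_2^2+D_t)^{1/2}$. Two uses of the Euclidean triangle inequality give

$$N_t\le\big(\|x-\lambda g_I\|_2^2+D_t\big)^{1/2}+\lambda\|\xi'\|_1\le N_{t-1}+\lambda\|\xi''\|_1+\lambda\|\xi'\|_1\le N_{t-1}+\lambda\beta .$$

So $N_T\le B$. This yields $\Delta_T\le\sqrt d\,B$ and, by (6), $\Delta_T\le B(1+w\sqrt{c\Lambda})$.

*Second estimate.* Let $y_t=-\sum_{j\le t}\lambda_jg_j$, so that $\|x_t-y_t\|_1\le\beta\Lambda_t$. Then $\langle g,y_{t-1}\rangle\ge h^2/c-h\beta\Lambda_{t-1}$. By (4) we also have $\|g\|_2^2\le h(wh+\beta)$. Therefore

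$$\begin{aligned}\|y_t\|_2^2-\|y_{t-1}\|_2^2&\le-\frac{2\lambda h^2}c+2\lambda h\beta\Lambda_{t-1}+\lambda^2wh^2+\lambda^2h\beta\\&\le-\frac{\lambda h^2}c+2B\lambda h .\end{aligned}$$

Summing over the rounds and using (6),

$$0\le\|y_T\|_2^2\le2BH-\frac{H^2}{c\Lambda}\le c\Lambda B^2 .$$

Hence $H\le2c\Lambda B$, which gives $\Delta_T\le B(1+2wc\Lambda)$. Also $\Delta_T\le B+\sqrt d\|y_T\|_2\le B(1+\sqrt{dc\Lambda})$. This proves all four bounds.

**Part (b).** Let $\tilde g=g+\mu x$ and $m_t=\|\tilde g_I\|_2$. Lemma 2 gives $\langle g,x\rangle\ge m_t^2/M-\mu\|x\|_2^2$. We also have $\|g_I\|_2^2\le2m_t^2+2\mu^2\|x\|_2^2$. Substitute these in (5), and use $2\lambda M\le1$ and $1+2\mu\lambda+2\mu^2\lambda^2\le e^{2\mu\lambda}$. The result is

$$\|x-\lambda g_I\|_2^2\le\big(e^{\mu\lambda}\|x\|_2+\lambda\|\xi''\|_1\big)^2-\frac{\lambda m_t^2}M .$$

Redefine $N_t=(\|x_t\|_2^2+\sum_{j\le t}\lambda_jm_j^2/M)^{1/2}$. As in the first estimate, $N_t\le e^{\mu\lambda_t}N_{t-1}+\lambda_t\beta$. So $N_t\le Be^{\mu\Lambda}$ for all $t$. Since $a_t^*-a_t=g_I+\xi'$, the Cauchy–Schwarz inequality now gives

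$$\Delta_T\le B+\sqrt w\sum_t\lambda_t\big(m_t+\mu\|x_{t-1}\|_2\big)\le B+\sqrt w\big(\sqrt{M\Lambda}+\mu\Lambda\big)Be^{\mu\Lambda}.\qquad∎$$

### A.3 Propagation through the memory

**Lemma 3.** *For $p,q\in\mathbb R^d$, let $\delta=q-p$, $W=p-\mathrm{top}_k(p)$ and $W'=q-\mathrm{top}_k(q)$. Then*

$$\|\mathrm{top}_k(q)-\mathrm{top}_k(p)\|_1\le3\|\delta\|_{(k)}+2\|W\|_{(k)},\qquad \|W'-W\|_{(k)}\le\|\delta\|_{(k)}+2\|W\|_{(k)} .$$

*Proof.* Let $I$ and $J$ be the sets of $k$ coordinates selected for $p$ and $q$. Match $I\setminus J$ bijectively with $J\setminus I$. For a matched pair $(i,j)$ we have $p[j]=W[j]$, and so

$$|q[i]|\le|q[j]|\le|\delta[j]|+|W[j]|. \tag{7}$$

This pair contributes $|p[i]|+|q[j]|\le|\delta[i]|+2|\delta[j]|+2|W[j]|$ to the first norm. A coordinate $i\in I\cap J$ contributes $|\delta[i]|$. The total is at most $\|\delta_I\|_1+2\|\delta_J\|_1+2\|W_J\|_1$, which proves the first bound.

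The vector $W'-W$ vanishes on $I\cap J$ and equals $\delta$ outside $I\cup J$. On a matched pair its entries are $q[i]$ and $-W[j]$. Sum its magnitudes over any $k$ coordinates and apply (7). The resulting bound uses at most $k$ entries of $\delta$, each once, and uses each entry of $W_J$ at most twice. This proves the second bound. ∎

*Proof of Theorem 3.* We show by induction that

$$\Delta_t\le r_t,\qquad \|W_t^*-W_t\|_{(k)}\le E_t+2\gamma_t .$$

Both hold at $t=0$. In round $t$,

$$p_t^*-p_t=\eta(W^*_{t-1}-W_{t-1})+g_t+\epsilon_t .$$

Since $\|g_t\|_{(k)}\le kc\,r_{t-1}$, we get $\|p_t^*-p_t\|_{(k)}\le E_t$. Apply Lemma 3, taking $p$ from the measured run and $q$ from the other. Its two bounds complete the induction.

For $\eta=0$, recursion (3) gives $r_t\le(1+3kc\lambda_t)r_{t-1}+\lambda_t(3\rho+2\bar\gamma)$, as claimed.

For $\eta=1$, let $b=\rho+2\bar\gamma$ and $E_t'=E_t+2\gamma_t$. Then $E_0'=0$ and

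$$E_t'\le E'_{t-1}+kc\,r_{t-1}+b,\qquad r_t\le r_{t-1}+3\lambda E_t' .$$

All coefficients are nonnegative, so $r_t$ is at most the solution $\hat r_t$ of the system with equalities. This solution satisfies

$$\hat r_{t+1}=(2+3kc\lambda)\hat r_t-\hat r_{t-1}+3\lambda b,\qquad \hat r_0=\hat r_{-1}=0 .$$

The sequence $U_t$ solves the homogeneous recursion with $U_0=0$ and $U_1=1$, and it is increasing. Hence $\hat r_T=3\lambda b\sum_{t=1}^TU_t\le3b\Lambda U_T$. ∎

### A.4 Attacks on general sparse protocols

All constructions below start from $\theta_0=0$.

*Proof of Theorem 4(a).* Let $K=\{1,\dots,k\}$ and $\ell(\theta)=\sum_{i\in K}\theta[i]$. Take $G(\theta)=-c\,\ell(\theta)\mathbf 1_K$, the gradient of $-\frac c2\ell(\theta)^2$. It is $c$-coordinatewise Lipschitz and has $\Gamma=0$. With the convention $\mathrm{sgn}(0)=1$, set

$$\mathcal A(u)=u_K+\mathrm{sgn}(\ell(u))\,\max\{0,\ \gamma-\|u-u_K\|_1\}\,e_1 .$$

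On every run $\|u-u_K\|_1\le\rho\le\gamma$, so the protocol is $(k,\gamma)$-sparse.

On the benign run, induction gives $\ell(u_t)\ge0$ and

$$\ell(\theta_t)=(1+kc\lambda_t)\ell(\theta_{t-1})-\lambda_t\gamma .$$

Under the attack $\epsilon_t=-\rho e_1$, it gives $\ell(u_t^*)<0$ and

$$\ell(\theta_t^*)=(1+kc\lambda_t)\ell(\theta^*_{t-1})+\lambda_t(\rho+\gamma).$$

Therefore $\Delta_T\ge\ell(\theta_T^*)-\ell(\theta_T)=\beta S_k$. ∎

*Proof of Theorem 4(b).* Take disjoint sets $K,K'$ of size $k$, and let $\ell(\theta)=\sum_{i\in K\cup K'}\theta[i]$. Put $\delta=\gamma-\rho$, $s_0=0$ and $s_t=(1+2kc\lambda_t)s_{t-1}+\lambda_t\delta$. The oracles

$$G_t(\theta)=-c\big(\ell(\theta)+s_{t-1}\big)\mathbf 1_K-c\big(\ell(\theta)-s_{t-1}\big)\mathbf 1_{K'}$$

are $c$-coordinatewise Lipschitz.

The update algorithm remembers whether its first input was zero. If it was, it outputs $(2cs_{t-1}+\delta/k)\mathbf 1_{K'}$ in each round $t$. Otherwise it outputs $-(2cs_{t-1}+\delta/k)\mathbf 1_K$.

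By induction, $\ell(\theta_t)=-s_t$ in the first case and $\ell(\theta_t)=s_t$ in the second. The honest update in round $t$ is then $2cs_{t-1}\mathbf 1_{K'}$ or $-2cs_{t-1}\mathbf 1_K$, respectively. The output is at distance $\delta$ from it, and so within $\gamma$ of the input under any attack. The benign run falls in the first case and any attack with $\epsilon_1\ne0$ falls in the second. Thus $\Delta_T\ge2s_T=2(\gamma-\rho)S_{2k}$. ∎

### A.5 An attack on convex losses

*Proof of Theorem 5.* The attack creates an error in one coordinate. The honest updates then spread it over many others.

**Creating the error.** For the first $\lceil T/2\rceil$ rounds, use the linear loss with gradient

$$-(\gamma-\rho)(e_1+e_2)-2\gamma\,\mathbf 1_{\{3,\dots,k+1\}} .$$

This vector has $\sigma_k=\gamma-\rho$, so the sparsification error is at most $\gamma$ under every attack. The benign run selects the coordinates $1,3,\dots,k+1$. Under the attack $\epsilon_t=-\rho e_2$, the poisoned run selects $2,3,\dots,k+1$. At the end of this phase the difference $x$ of the models vanishes on $\{3,\dots,d\}$, and

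$$x[2]=A:=\gamma\lambda\lceil T/2\rceil\ge\beta\Lambda/6 .$$

Let $\bar\theta$ be the benign model at this time. From now on $\epsilon_t=0$.

**Spreading the error.** Set

$$T_2=\lfloor T/2\rfloor,\quad m=k-1,\quad n=\min\Big\{T_2,\Big\lfloor\frac{d-2}m\Big\rfloor\Big\},\quad q=\lfloor T_2/n\rfloor,\quad s=qc\lambda .$$

Then $n,q\ge1$. Since $nq\ge T_2/2\ge T/6$, we have $c\Lambda/6\le ns\le c\Lambda$. Choose disjoint sets $J_1,\dots,J_n\subseteq\{3,\dots,d\}$ of size $m$, and define

$$\alpha=\min\{1,(2ns)^{-1/2}\},\qquad \nu=\min\{1,(2ms)^{-1/2}\},\qquad v_j=\alpha e_2-\nu\mathbf 1_{J_j}.$$

For $j=1,\dots,n$, stage $j$ uses the loss $\frac c2\langle v_j,\theta-\bar\theta\rangle^2$ for $q$ rounds. Any remaining rounds use the zero loss.

These losses are convex, and their gradients are $c$-coordinatewise Lipschitz because $\|v_j\|_\infty\le1$. The gradients are $k$-sparse, so the sparsification error is at most $\rho\le\gamma$ under every attack. On our two runs $\mathrm{top}_k$ leaves them unchanged, and the benign model stays at $\bar\theta$.

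Let $y=c\lambda\|v_j\|_2^2$. Then $qy=s\alpha^2+sm\nu^2\le1$. Stage $j$ maps $x$ to

$$x-\phi s\langle v_j,x\rangle v_j,\qquad \phi=\frac{1-(1-y)^q}{qy}\in[1/2,1].$$

At the start of the stage $x$ vanishes on $J_j$, so $\langle v_j,x\rangle=\alpha x[2]$. The stage multiplies $x[2]$ by $1-\phi s\alpha^2\ge1-1/(2n)$. Hence $x[2]\ge A/2$ throughout. The stage also places $\ell_1$ mass at least $s\alpha\nu mA/4$ on $J_j$, and later stages do not touch $J_j$. It follows that

$$\Delta_T\ge\frac A4\big(1+(ns\alpha)(m\nu)\big). \tag{8}$$

**Estimating the two factors.** First,

$$ns\alpha=\min\{ns,\sqrt{ns/2}\}\ge\tfrac16\min\{c\Lambda,\sqrt{c\Lambda}\}.$$

If $n=T_2$, then $q=1$ and $ms\le wc\lambda\le1$, so $m\nu\ge m/\sqrt2\ge k/4$. Otherwise $mn\ge(d-2)/2\ge d/6$, and

$$m\nu=\min\Big\{m,\sqrt{\frac{mn}{2ns}}\Big\}\ge\min\Big\{\frac k2,\sqrt{\frac d{12c\Lambda}}\Big\}.$$

In both cases $m\nu\ge\frac14\min\{k,\sqrt{d/(c\Lambda)}\}$. The product of the two factors is therefore at least $\Phi/24$, and (8) gives the theorem. ∎

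### A.6 An attack on the selection rule

*Proof of Theorem 6.* Split the first $2kT$ coordinates into consecutive blocks $K_1,K_1',\dots,K_T,K_T'$ of size $k$. Let $V_t=\bigcup_{j\ge t}(K_j\cup K_j')$. Starting from $b_0=s_0=0$, define

$$b_t=\eta b_{t-1}+cs_{t-1},\qquad s_t=s_{t-1}+\lambda_t(3kb_t+2\rho).$$

Put $\bar u_t=-(2b_t+\rho/k)\mathbf 1_{K_t'}$ and $\bar\theta_t=-\sum_{j\le t}\lambda_j\bar u_j$. The oracles

$$G_t(\theta)=\bar u_t+c\,\|\theta-\bar\theta_{t-1}\|_1\,\mathbf 1_{V_t}$$

are $c$-coordinatewise Lipschitz. The benign run follows $\bar\theta_t$ and has zero residuals. The attack is $\epsilon_t=(\rho/k)\mathbf 1_{K_t}$.

We claim that three statements hold after round $t$: the distance is $\Delta_t=s_t$; the residual $W_t^*$ equals $b_t$ on $V_{t+1}$; and all its other entries have magnitude at most $b_t+\rho/k$. They hold at $t=0$. If they hold at $t-1$, then

$$p_t^*=b_t+\rho/k\ \text{ on }K_t,\qquad p_t^*=-(b_t+\rho/k)\ \text{ on }K_t',\qquad p_t^*=b_t\ \text{ on }V_{t+1}.$$

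The remaining entries of $p_t^*$ vanish if $\eta=0$ or $t=1$. Otherwise their magnitude is at most $b_{t-1}+\rho/k$, which is less than $b_t+\rho/k$ because $s_{t-1}>0$.

By the tie-breaking rule, the poisoned run selects $K_t$. The benign run selects $K_t'$. Neither model has been updated on these blocks before, so the distance increases by exactly

$$\lambda_t(kb_t+\rho)+\lambda_t(2kb_t+\rho)=s_t-s_{t-1}.$$

The statements about $W_t^*$ follow from the description of $p_t^*$. This proves the claim.

For $\eta=0$ we have $s_t=(1+3kc\lambda_t)s_{t-1}+2\rho\lambda_t$, so $s_T=2\rho S_{3k}$. For $\eta=1$ and constant $\lambda$ we have $s_1=2\rho\lambda$ and $s_{t+1}=(2+3kc\lambda)s_t-s_{t-1}$, so $s_T=2\rho\lambda U_T$. ∎

## B Limitations

The results are worst-case bounds on parameter distance, and we report no experiments. All of them need the constant $c$, which is hard to estimate for deep networks. With a constant learning rate, clipping alone keeps two runs of SparseFed within distance $2L\sqrt d\,\Lambda$. Our radii, like the baseline, are informative only below that value.

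Optimality refers to the classes of protocols named in the theorems, and the lower bounds do not impose clipping or a loss rate. Theorem 4 uses update rules designed for the purpose. Theorems 4(b), 5 and 6 use oracles that change from round to round. The oracles in Theorem 6 need not be gradients, and for $\eta=1$ that theorem leaves a gap of a factor $3T/2$ to Theorem 3.
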